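# A short convergence proof for stochastic proximal quasi-Newton methods in non-convex composite optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In this paper, we give a short proof of the main convergence theorem of Wang, Wang and Yuan for stochastic proximal quasi-Newton (SPQN) methods. The Hessian approximation is eliminated before any expectation is taken, and the error terms of each inner loop add up to the negative of a sum of squares. The proof needs no Lyapunov function, auxiliary iterate, proximal three-point inequality or adjustable parameter. It gives the original bound, with the same constant, for a larger and explicit range of stepsizes. It also shows that the Hessian approximation need not be independent of the current minibatch. The complexity bounds and the linear rate under the constrained proximal Polyak–Łojasiewicz (CP-PL) inequality follow.

**KEYWORDS** Non-convex composite optimization; proximal quasi-Newton method; variance reduction; Polyak–Łojasiewicz inequality; complexity bound

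**MATHEMATICS SUBJECT CLASSIFICATION** 65K10; 90C15; 90C26

## 1. Introduction

This paper is concerned with the composite problem

$$\min_{x\in\mathcal X}\ P(x)=F(x)+h(x),\tag{1}$$

whose smooth part is a finite sum,

$$F(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{2}$$

The set $\mathcal X\subseteq\mathbb R^d$ and the regularizer $h$ are convex, while the components $f_i$ need not be. The standard example is regularized empirical risk minimization, where $n$ is so large that $\nabla F$ can be evaluated only occasionally.

SVRG [4] and Prox-SVRG [12] evaluate $\nabla F$ at a reference point and use it to correct the sampled gradients of the next $m$ iterations. For non-convex $F$, Reddi *et al.* [8] show that Prox-SVRG needs $O(n+n^{2/3}/\epsilon)$ component gradients. Wang, Wang and Yuan [9] introduce the SPQN framework, which adds a variable metric and a constraint set. Their main result [9, Theorem 3.1] is an $O(1/T)$ bound, after $T$ iterations, on a stationarity measure taken from the proximal PL inequality [5]. Later variable metric methods allow inexact subproblems [10] or use recursive gradient estimators [2].

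The difficulty in analysing these methods is that the gradient error grows with the distance to the reference point, whereas the descent in one iteration controls only the latest step. In [8,9] the two are linked by a Lyapunov function with recursively defined coefficients. Li and Li [6] dispense with this function, and they simplify their argument further in [7]. Theirs is the simplest earlier analysis of non-convex Prox-SVRG known to us. It still uses a three-point inequality, an auxiliary full-gradient iterate and Young's inequality with varying weights, and it treats only the Euclidean metric. For recursive estimators, the variance is charged directly to earlier steps [11,13]. We follow this last idea, and show that for SPQN it reduces to the triangle inequality and the identity

$$\sum_{0\le k<j<m}a_ka_j-\frac{m-1}{2}\sum_{0\le j<m}a_j^2=-\frac12\sum_{0\le k<j<m}(a_j-a_k)^2,\tag{3}$$

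which holds because each index belongs to $m-1$ pairs.

**Contributions.** The algorithm and the form of the bounds are due to [9]. What we add is the following.

(i) We prove [9, Theorem 3.1] directly from the assumptions, by four displayed inequalities and (3).

(ii) We replace its recursively defined stepsize condition by a weaker, explicit one.

(iii) We remove its assumption that the Hessian approximation is independent of the current minibatch.

**Organization.** Section 2 collects assumptions and definitions. Section 3 recalls SPQN and states the results. Section 4 compares the proof with earlier ones, and Section 5 concludes. Proofs are in the appendices.

**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\|v\|_B^2=\langle v,Bv\rangle$, and $\mathbb I_d$ for the identity matrix. The $L^2$ norm of a random vector $Z$ is $\|Z\|_{\rm rms}=(\mathbb E\|Z\|^2)^{1/2}$. The optimal value of (1) is $P^*$. We take $P(x^0)-P^*$ to be finite, since otherwise there is nothing to prove.

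## 2. Preliminaries

The problem data satisfy the following assumption.

**AS1** (a) Each $f_i$ is differentiable, and $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$ for all $x,y\in\mathcal X$, where $L>0$.
(b) The function $h$ is convex and lower semi-continuous.
(c) The set $\mathcal X$ is closed and convex.

Integrating $\nabla F$ along a segment gives the usual upper bound

$$F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac L2\|y-x\|^2,\qquad x,y\in\mathcal X.\tag{4}$$

For $\alpha>0$, define

$$Q_\alpha(x,y)=\langle\nabla F(x),y-x\rangle+\frac\alpha2\|y-x\|^2+h(y)-h(x),\qquad \mathcal D_\alpha(x)=-2\alpha\min_{y\in\mathcal X}Q_\alpha(x,y).\tag{5}$$

In the notation of [9], $\mathcal D_\alpha(x)=\mathcal D_h^{\mathcal X}(x,\nabla F(x),\mathbb I_d,\alpha)$. It is non-negative, and it equals $\|\nabla F(x)\|^2$ when $h=0$ and $\mathcal X=\mathbb R^d$. The next lemma is used only for the linear rate in Section 3.2.

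**Lemma 2.1:** *If $\alpha\ge L$, then $\mathcal D_\alpha(x)\ge\mathcal D_L(x)$ for all $x\in\mathcal X$.*

Both definitions below follow [9].

**Definition 2.1:** Problem (1) satisfies the CP-PL inequality with constant $\mu>0$ if

$$\mathcal D_L(x)\ge2\mu\,(P(x)-P^*),\qquad x\in\mathcal X.\tag{6}$$

**Definition 2.2:** For a given $\alpha$, a random point $\bar x\in\mathcal X$ is an $\epsilon$-approximate solution if $\mathbb E[\mathcal D_\alpha(\bar x)]\le\epsilon$.

Evaluating one $\nabla f_i$ counts as one call to the stochastic first-order oracle ($\mathcal{SFO}$). Solving one proximal subproblem counts as one call to the constrained proximal oracle ($\mathcal{CPO}$).

## 3. The SPQN framework for non-convex composite optimization

We begin by recalling the method of [9].

**Algorithm 3.1** SPQN$(x^0,T,m,b,\eta)$

**Input:** $x_m^0=x^0\in\mathcal X$, iteration count $T=Sm$, inner loop length $m$, batch size $b$, stepsize $\eta>0$.

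For $t=0,\dots,S-1$, set $x_0^{t+1}=x_m^t$, evaluate $\nabla F(x_0^{t+1})$, and perform the following for $j=0,\dots,m-1$.

1. Draw a minibatch $M_j^t$ of $b$ independent uniform indices from $\{1,\dots,n\}$, independently of the iterates generated so far.
2. Form
$$g_j^{t+1}=\frac1b\sum_{i\in M_j^t}\big(\nabla f_i(x_j^{t+1})-\nabla f_i(x_0^{t+1})\big)+\nabla F(x_0^{t+1}).$$
3. With a symmetric matrix $B_j^{t+1}$, let $x_{j+1}^{t+1}$ solve
$$\min_{y\in\mathcal X}\ \langle g_j^{t+1},y-x_j^{t+1}\rangle+\frac1{2\eta}\|y-x_j^{t+1}\|^2_{B_j^{t+1}}+h(y)-h(x_j^{t+1}).\tag{7}$$

**Output:** $x_a$, drawn uniformly from the $T$ iterates $x_j^{t+1}$, $0\le j<m$, $0\le t<S$.

We also allow values of $T$ that are not multiples of $m$, in which case the last inner loop is cut short. The matrices are subject to one condition.

**AS2** There are constants $0<\underline\lambda\le\overline\lambda$ such that $\underline\lambda\mathbb I_d\preccurlyeq B_j^{t+1}\preccurlyeq\overline\lambda\mathbb I_d$ for all $t$ and $j$.

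The corresponding assumption in [9] also requires the matrix to be independent of the current minibatch. Here it may be computed from that minibatch.

### 3.1. Theoretical properties

The main result is the following.

**Theorem 3.1:** *Suppose that* AS1–AS2 *hold and that*

$$\eta\le\frac{\underline\lambda}{L\big(1+(m-1)/\sqrt b\big)}.\tag{8}$$

*Then the output of SPQN satisfies*

$$\mathbb E\big[\mathcal D_{\overline\lambda/\eta}(x_a)\big]\le\frac{2\overline\lambda\,(P(x^0)-P^*)}{\eta T}.\tag{9}$$

Every stepsize admitted in [9] satisfies (8), so the original theorem is a special case.

**Corollary 3.1 ([9, Theorem 3.1]):** *Suppose that* AS1–AS2 *hold. Given $\beta,\theta>0$, let $c_m=0$ and $c_j=(1+1/\beta)c_{j+1}+2L^2/(b\theta)$. Then* (9) *holds whenever*

$$\eta\le\frac{\underline\lambda}{\theta+L+2c_0(1+\beta)}.\tag{10}$$

Since (8) is explicit, the dependence on $n$ is obtained by substitution.

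**Theorem 3.2:** *Suppose that* AS1–AS2 *hold. Let $m=\lfloor n^r\rfloor$ with $r>0$, and let $\eta=\nu\underline\lambda\sqrt b/(Ln^r)$ with $0<\nu\le(1+\sqrt b/n^r)^{-1}$. Then*

$$\mathbb E\big[\mathcal D_{\overline\lambda/\eta}(x_a)\big]\le\frac{2L\overline\lambda n^r}{\nu\underline\lambda\sqrt b\,T}\,(P(x^0)-P^*).\tag{11}$$

*In particular, $\nu=1/2$ is admissible whenever $b\le n^{2r}$.*

**Corollary 3.2 (Complexity):** *In Theorem* 3.2, *take $r=1/3$, $b=\lfloor n^{2/3}\rfloor$ and $\nu=1/2$, and put $\kappa_1=\overline\lambda/\underline\lambda$. Then SPQN finds an $\epsilon$-approximate solution with $O(n+\kappa_1n^{2/3}/\epsilon)$ calls to $\mathcal{SFO}$ and $O(\kappa_1/\epsilon)$ calls to $\mathcal{CPO}$.*

### 3.2. Linear convergence under the CP-PL inequality

The restarted method GD-SPQN of [9] sets $x^{k+1}=\mathrm{SPQN}(x^k,T,m,b,\eta)$ for $k=0,1,\dots$.

**Theorem 3.3:** *In addition to the hypotheses of Theorem* 3.1, *suppose that* (6) *holds, and let $T=\lceil2\overline\lambda/(\mu\eta)\rceil$. Then GD-SPQN satisfies*

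$$\mathbb E[P(x^k)-P^*]\le2^{-k}(P(x^0)-P^*).\tag{12}$$

**Corollary 3.3 (Complexity):** *In Theorem* 3.3, *use the parameters of Theorem* 3.2 *with $b\le n^{2r}$ and $\nu=1/2$, and put $\kappa_2=L/\mu$. Then GD-SPQN finds an $\epsilon$-approximate solution with*

$$O\Big(\Big(n+\kappa_1\kappa_2\Big(\frac n{\sqrt b}+n^r\sqrt b\Big)\Big)\log\frac1\epsilon\Big)\quad\text{and}\quad O\Big(\frac{\kappa_1\kappa_2n^r}{\sqrt b}\log\frac1\epsilon\Big)$$

*calls to $\mathcal{SFO}$ and $\mathcal{CPO}$, respectively.*

The restart length printed in [9, Theorem 3.3] amounts to $T=\lceil\overline\lambda/(2\mu\eta)\rceil$, but the factor 2 belongs in the numerator. To see that the printed value is too small, take $n=m=b=1$, $\mathcal X=\mathbb R$, $F(x)=x^2/2$, $h=0$, all matrices equal to 1, and $x^0\ne0$. Then $L=\mu=1$. For $0<\eta<1$ and $T=\lceil1/(2\eta)\rceil$, Bernoulli's inequality gives

$$\frac{\mathbb E[P(x^1)]}{P(x^0)}=\frac1T\sum_{j=0}^{T-1}(1-\eta)^{2j}\ge1-\eta(T-1)>\frac12 .$$

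The correction does not change the order of complexity.

## 4. A comparison with earlier proofs

The upper bound (4) and the minibatch variance estimate are common to the original proof, the proof of Li and Li, and ours. Table 1 lists what each needs beyond them.

**Table 1.** Ingredients of the three proofs.

| Task | Wang, Wang and Yuan [9] | Li and Li [7] (Euclidean metric) | This paper |
|---|---|---|---|
| Introduce the stationarity measure | Two lemmas for a measure in the $B$-norm, then a change of metric | Three-point inequality at the new iterate and at an auxiliary iterate | One comparison of values in (7) |
| Separate the error from the step | Young's inequality with parameter $\theta$ | Young's inequality | Cauchy–Schwarz inequality |
| Control the distance to the reference point | Young's inequality with parameter $\beta$, and a Lyapunov function | Young's inequality with varying weights | Triangle inequality |
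| Obtain an explicit stepsize | Solve a recursion and tune $\beta,\theta$ | Check the signs of the resulting coefficients | Identity (3) |

The sublinear bounds in [6,7] concern the squared gradient mapping. This quantity is at most $\mathcal D_\alpha$ [9, Lemma 2.2] and can be smaller by an arbitrarily large factor [1, Lemma 4.2]. Thus the shorter argument also controls the stronger measure.

Several of our steps have precedents. For $B=\mathbb I_d$ and $y=x_j$, inequality (A3) below is the basic descent estimate used by Xu, Jin and Yang [13]. They need a second estimate to pass from step lengths to their stationarity measure, while leaving $y$ free produces $\mathcal D_\alpha$ at once. Averaging before minimizing over $y$ is the idea of [9, Lemma A.1]. We do so after the matrix has been eliminated, which is why independence is unnecessary. Finally, bounding the error of an outdated gradient by the intervening steps is familiar from incremental aggregated gradient methods [3], as well as from [11,13].

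## 5. Conclusion

We derived the convergence theorem for SPQN from one comparison of subproblem values, one variance estimate and a sum of squares. The argument keeps the constant of [9], enlarges the range of stepsizes, and uses nothing about the Hessian approximations except their eigenvalue bounds.

## Notes

1. All expectations in the proofs are finite. If the matrices are functions of the minibatches, a run has only finitely many outcomes. If they involve further randomness, $x_j$ and $h(x_j)$ are still bounded over all outcomes, by induction. Indeed, $h$ has an affine minorant, so (A2) with $y=x_j$ bounds first $s_j$ and then $h(x_{j+1})$.

## Appendices

### Appendix 1. Proof of the lemma in Section 2

**Proof of Lemma 2.1.** We repeat the scaling argument of [9, Lemma 2.3]. For $y\in\mathcal X$, the point $z=x+(L/\alpha)(y-x)$ lies in $\mathcal X$, and convexity gives $\alpha(h(z)-h(x))\le L(h(y)-h(x))$. Hence $\alpha Q_\alpha(x,z)\le LQ_L(x,y)$. Minimizing over $y$ proves the claim. ∎

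### Appendix 2. Proofs of the theorems and corollaries in Section 3

**Proof of Theorem 3.1.** Put $\alpha=\overline\lambda/\eta$ and $\sigma=L/\sqrt b$, so that (8) reads $\underline\lambda/\eta\ge L+(m-1)\sigma$. Fix an inner loop and drop its superscript. We may assume that it has length $m$, because (8) remains true when $m$ is decreased. Write¹

$$s_j=x_{j+1}-x_j,\qquad e_j=g_j-\nabla F(x_j),\qquad a_j=\|s_j\|_{\rm rms}.$$

Given $x_0$ and $x_j$, the error $e_j$ is the average of $b$ independent centred copies of $\nabla f_i(x_j)-\nabla f_i(x_0)$. This vector has length at most $L\|x_j-x_0\|$, and centring does not increase its second moment. So $e_j$ has conditional mean zero and, by the triangle inequality,

$$\|e_j\|_{\rm rms}\le\sigma\|x_j-x_0\|_{\rm rms}\le\sigma\sum_{k<j}a_k.\tag{A1}$$

The objective of (7) is no larger at $x_{j+1}$ than at any $y\in\mathcal X$. Using the lower bound in AS2 at $x_{j+1}$ and the upper bound at $y$, we get

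$$\langle g_j,s_j\rangle+\frac{L+(m-1)\sigma}2\|s_j\|^2+h(x_{j+1})-h(x_j)\le Q_\alpha(x_j,y)+\langle e_j,y-x_j\rangle.\tag{A2}$$

By (4), it follows that

$$P(x_{j+1})-P(x_j)+\langle e_j,s_j\rangle+\frac{(m-1)\sigma}2\|s_j\|^2\le Q_\alpha(x_j,y)+\langle e_j,y-x_j\rangle.\tag{A3}$$

Take the expectation given $x_0$ and $x_j$, which removes the last term. The left side does not involve $y$, so we may replace the right side by its minimum $-\mathcal D_\alpha(x_j)/(2\alpha)$. Now take the full expectation. The Cauchy–Schwarz inequality $|\mathbb E\langle e_j,s_j\rangle|\le\|e_j\|_{\rm rms}\,a_j$ and (A1) give

$$\frac{\mathbb E[\mathcal D_\alpha(x_j)]}{2\alpha}\le\mathbb E[P(x_j)-P(x_{j+1})]+\sigma\Big(\sum_{k<j}a_ka_j-\frac{m-1}2a_j^2\Big).\tag{A4}$$

By (3), the terms in parentheses have a non-positive sum over $j=0,\dots,m-1$. Each inner loop starts where the previous one ends, so the values of $P$ telescope over the whole run. The $T$ left sides of (A4) therefore add up to at most $P(x^0)-P^*$. Multiplying by $2\alpha/T$ gives (9). ∎

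**Proof of Corollary 3.1.** With $\sigma=L/\sqrt b$, the recursion reads $c_j-c_{j+1}=c_{j+1}/\beta+2\sigma^2/\theta$. Both terms on the right are non-negative. Keeping one at a time and summing gives $\beta c_0\ge c_1+\dots+c_m$ and $c_j\ge2(m-j)\sigma^2/\theta$. Thus $(1+\beta)c_0\ge\sum_{j=0}^mc_j\ge m^2\sigma^2/\theta$, and

$$\theta+2c_0(1+\beta)\ge\theta+\frac{2m^2\sigma^2}{\theta}\ge2\sqrt2\,m\sigma>(m-1)\sigma.$$

Hence (10) implies (8). ∎

**Proof of Theorem 3.2.** We have $\underline\lambda/\eta=Ln^r/(\nu\sqrt b)\ge L(1+n^r/\sqrt b)$, so (8) holds. Substituting $\eta$ into (9) gives (11). ∎

**Proof of Corollary 3.2.** A run makes $T$ calls to $\mathcal{CPO}$ and at most $n\lceil T/m\rceil+2bT$ calls to $\mathcal{SFO}$. By (11), $T=O(\kappa_1/\epsilon)$ suffices, and both $n/m$ and $b$ are $O(n^{2/3})$. ∎

**Proof of Theorem 3.3.** By (8), $\alpha=\overline\lambda/\eta\ge L$. Apply (6), Lemma 2.1, and Theorem 3.1 conditionally on $x^k$:

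$$2\mu\,\mathbb E[P(x^{k+1})-P^*]\le\mathbb E[\mathcal D_\alpha(x^{k+1})]\le\frac{2\alpha}T\,\mathbb E[P(x^k)-P^*]\le\mu\,\mathbb E[P(x^k)-P^*].\tag{A5}$$

Induction on $k$ gives (12). ∎

**Proof of Corollary 3.3.** By (12) and (A5), $O(\log(1/\epsilon))$ restarts suffice. Inequality (4) gives $\mathcal D_L(x)\le2L(P(x)-P^*)$, so $\kappa_2\ge1$ except in the trivial case where $P$ is constant. Each restart therefore makes $T=\lceil4\kappa_1\kappa_2n^r/\sqrt b\rceil=O(\kappa_1\kappa_2n^r/\sqrt b)$ calls to $\mathcal{CPO}$ and at most $n+(n/m+2b)T$ calls to $\mathcal{SFO}$. Since $m\ge n^r/2$, the stated bounds follow. ∎
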